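\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Large deviations of resolvent entries]{A Note on Large Deviations of the Diagonal Resolvent Entries of a Wigner Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\beta_i(z)$ be a diagonal entry of the resolvent of a Wigner matrix $n^{-1/2}(x_{ij})$, either real or complex with $\E x_{ij}^2=0$ off the diagonal. Let $z$ approach a point of the bulk, with $v=\Im z\gg1/n$. We assume only that the off-diagonal entries are uniformly square integrable and that the diagonal ones are $o(\sqrt n)$ in probability. We prove large deviation upper and lower bounds for $\beta_i(z)$ at speed $nv$, with explicit rate functions. The lower bound is exact for sub-Gaussian entries, and the upper bound is exact for polynomial tails when $nv\gg\log n$. The two agree on the lower tail of $\Im(-1/\beta_i)$, whose exponent is therefore universal. In particular $\P(|\beta_i(\ii v)|>2)=e^{-(1/4+o(1))nv}$ for all such real matrices. We also find the best constant, over this class, in the $\sqrt{\log n/n}$ bound for the coordinates of bulk eigenvectors.
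\end{abstract}

\subjclass{Primary 60B20; Secondary 60F10}
\keywords{Wigner matrix, resolvent, large deviations, semicircular law, delocalization}
\maketitle

\section{Introduction and the results}

Let $W=n^{-1/2}(x_{ij})_{i,j=1}^n$ be a Wigner matrix, that is, a Hermitian matrix in which the variables $x_{ij}$, $i\le j$, are independent. Their laws may depend on $n,i,j$. For $z$ in the upper half-plane $\C^+$ put $v=\Im z$ and
\[
\beta_i(z)=\big((W-z)^{-1}\big)_{ii},\qquad s_n(z)=\frac1n\sum_{i=1}^n\beta_i(z).
\]
With the usual normalization, $s_n$ converges to the Stieltjes transform $s$ of the semicircular law, which solves $s+1/s=-z$.

Since the work of Bai \cite{Bai}, rates in this convergence have been obtained by controlling the $\beta_i$, for which the trivial bound is $1/v$. Bai, Hu, Pan and Zhou \cite{BHPZ} reached the rate $O_p(n^{-1/2})$ in Kolmogorov distance with six moments off the diagonal and three on it. The step that saves moments is their Lemma 3.2: after truncation of the entries,
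\begin{equation}\label{old}
\P(|\beta_i(z)|>2)\le C(nv)^{-2},\qquad C_0n^{-1/2}\le v\le1 .
\end{equation}
We ask how small this probability really is, and what the moments have to do with it.

Much stronger estimates than \eqref{old} are now available. For sub-Gaussian entries, Erd\H{o}s, Schlein and Yau \cite{ESY} controlled $s_n$ in the bulk outside an event of probability $Ce^{-c\sqrt{nv}}$. The entrywise local law for subexponential entries is in \cite{EYY}. G\"otze, Naumov, Tikhomirov and Timushev \cite{GNTT} bounded moments of $\beta_i$ of order $\log n$, under $4+\delta$ moments and after truncation. Under $2+\delta$ moments, Aggarwal \cite[Theorem 1.11]{Agg} proved that $\P(\max_i|\beta_i|>C)\le Cn^{-c\log\log n}$ in the bulk, for an unspecified $C$ and $nv\ge(\log n)^{8\log\log n}$. These results do not identify an exponent. For the Gaussian ensembles, the limiting law of $\beta_i$ at fixed $nv$ was computed in the physics literature \cite{FS,SSF}, and Gamboa and Rouault \cite{GR} proved a large deviation principle for the spectral measure on the global scale. We know of no corresponding result on intermediate scales for general entries.

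Our assumptions are the following.
\begin{itemize}
\item[(A1)] For $i<j$, $\E x_{ij}=0$ and $\E|x_{ij}|^2=1$. Either all these entries are real, and we put $\tau=1$, or all satisfy $\E x_{ij}^2=0$, and we put $\tau=2$.
\item[(A2)] $\ell(K):=\sup_n\max_{i<j}\E|x_{ij}|^2\one(|x_{ij}|>K)\to0$ as $K\to\infty$.
\item[(A3)] $\max_i\P(|x_{ii}|>\ep\sqrt n)\to0$ for every $\ep>0$.
\end{itemize}
If the off-diagonal entries have one fixed law and the diagonal entries another, (A2) and (A3) follow from (A1). The index $i$ and the point $z$ may depend on $n$, subject to
\begin{equation}\label{regime}
z\to u\in(-2,2),\qquad nv\to\infty .
\end{equation}
It is convenient to work with $\zeta_i=-1/\beta_i(z)\in\C^+$. Its typical value is
\[
\omega=u+s(u)=\frac u2+\ii\kappa,\qquad \kappa=\kappa(u)=\frac12\sqrt{4-u^2},
\]
where $s(u)=s(u+\ii0)$. For $w\in\C^+$ define
\[
I(w)=\frac\tau2\,\frac{|w-\omega|^2}{\Im w},\qquad
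J(w)=\frac\tau2\,\frac{(\kappa-\Im w)_+^2}{\Im w}.
\]

\begin{theorem}\label{th1}
Assume {\rm(A1)--(A3)} and \eqref{regime}. For every Borel set $A\subset\C^+$, with interior $A^\circ$,
\begin{equation}\label{main}
-\inf_{A^\circ}I\le\liminf_{n\to\infty}\frac{\log\P(\zeta_i\in A)}{nv}
\le\limsup_{n\to\infty}\frac{\log\P(\zeta_i\in A)}{nv}\le-\inf_AJ .
\end{equation}
In particular, for $0<y<\kappa$,
\[
\lim_{n\to\infty}\frac1{nv}\log\P(\Im\zeta_i\le y)=-\frac{\tau(\kappa-y)^2}{2y}.
\]
\end{theorem}

Neither side of \eqref{main} can be improved. Call the entries \emph{sub-Gaussian} if $\sup_n\max_{i\le j}\E e^{c|x_{ij}|^2}<\infty$ for some $c>0$. Say that they have \emph{polynomial tails} if there is $\alpha>0$ such that, for any nonempty open intervals $\Delta\subset\R$ and $\Delta'\subset(0,\infty)$ and all large $n$,
\[
\min_i\P(n^{-1/2}x_{ii}\in\Delta)\ge n^{-\alpha},\qquad
\min_{i<j}\P(n^{-1/2}|x_{ij}|\in\Delta')\ge n^{-\alpha}.
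\]
Normalized Student variables with seven degrees of freedom are an example that also meets the moment conditions of \cite{BHPZ}.

\begin{theorem}\label{th2}
Assume {\rm(A1)--(A3)} and \eqref{regime}.
\begin{itemize}
\item[(a)] If the entries are sub-Gaussian, then \eqref{main} holds with $I$ on both sides.
\item[(b)] If the entries have polynomial tails and $nv/\log n\to\infty$, then \eqref{main} holds with $J$ on both sides.
\end{itemize}
\end{theorem}

This answers the question about \eqref{old} in the regime \eqref{regime}.

\begin{corollary}\label{cor}
Assume {\rm(A1)--(A3)} and \eqref{regime}, and let $t>1$. Then
\[
e^{-(I_t+o(1))nv}\le\P(|\beta_i(z)|>t)\le e^{-(J_t+o(1))nv},
\]
where
\[
I_t=\frac\tau2\Big(\sqrt{(t+1/t)^2-u^2}-\sqrt{4-u^2}\Big),\qquad
J_t=\frac{\tau}{2t}(\kappa t-1)_+^2 .
\]
The exponent $I_t$ is exact in case {\rm(a)} of Theorem \ref{th2}, and $J_t$ is exact in case {\rm(b)}. If the entries have polynomial tails and $\kappa t<1$, the probability is at least $n^{-\alpha}/2$ for large $n$.
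\end{corollary}

Take $t=2$. At $u=0$ we have $I_2=J_2=\tau/4$, so the exponent does not depend on the laws of the entries. For $|u|<\sqrt3$ the probability is exponentially small in $nv$ with no moment beyond the second. For $\sqrt3<|u|<2$, no finite number of moments guarantees decay faster than every power of $n$ for the untruncated matrix.

The upper bound also applies to eigenvectors. The order $\sqrt{\log n/n}$ for their coordinates is known under four moments \cite{GNT}, and up to a power of $\log n$ in the bulk under $2+\delta$ moments \cite{Agg}. For smooth subexponential entries, Benigni and Lopatto \cite[Theorem 1.4]{BL} bounded all squared coordinates by $(4/\tau+\ep)\log n/n$; see \cite{Osman} for finer results. Under our assumptions the best constant depends on the eigenvalue.

\begin{theorem}\label{th3}
Assume {\rm(A1)--(A3)}. Let $U\subset(-2,2)$ be a compact interval of positive length, $D\ge0$ and $\ep>0$. With probability $1-o(n^{-D})$, every unit eigenvector $\mathbf u$ of $W$ with eigenvalue $\lambda\in U$ satisfies
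\begin{equation}\label{deloc}
\|\mathbf u\|_\infty^2\le\frac{16+8D+\ep}{\tau(4-\lambda^2)}\,\frac{\log n}{n}.
\end{equation}
Conversely, for each $U$ and $\tau$ there are matrices satisfying {\rm(A1)--(A3)} for which, with probability tending to one, this assertion fails when the numerator is replaced by any fixed number smaller than $16$.
\end{theorem}

\begin{remark}
The example in Theorem \ref{th3} uses the freedom left by {\rm(A3)}: the moments of its diagonal entries are unbounded. Outside cases {\rm(a)} and {\rm(b)} we do not determine the full rate function, and we do not treat the edges $u=\pm2$.
\end{remark}

Section 2 contains three estimates for quadratic forms. The theorems are proved in Section 3, and standard facts are collected in Section 4. The letters $C,c$ denote positive constants that may change from line to line. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $B_{SS}$ for the principal submatrix of $B$ indexed by $S$. The real and imaginary parts of $B$ are $(B+B^*)/2$ and $(B-B^*)/2\ii$.

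\section{The main tools}

Let $\K=\R$ if $\tau=1$ and $\K=\C$ if $\tau=2$. In this section $\ba=(a_j)\in\K^p$ has independent coordinates satisfying (A1) and (A2). Everything depends on $n$, and $d=d_n\to\infty$. All matrices are nonrandom, and $T,\Sigma$ are Hermitian with entries in $\K$. A Gaussian vector of covariance $T$ is $Y=T^{1/2}g$, where $g$ is standard in $\K^p$, normalized by $\E gg^*=1$. Thus
\begin{equation}\label{HS}
\E e^{\ii\tau\Re Y^*b}=e^{-\frac\tau2b^*Tb},\qquad
\E e^{\tau\Re Y^*b}=e^{\frac\tau2b^*Tb},\qquad b\in\K^p .
\end{equation}

It is a familiar principle that lower tails of positive quadratic forms need few moments; see for instance \cite{Oli}. We need the exact Gaussian exponent, and obtain it from the classical linearization \eqref{HS}.

\begin{lemma}\label{up}
Suppose $T\ge0$, $\|T\|=O(1)$, $\tr T=O(d)$ and $\sum_jT_{jj}^2=o(d)$. Then
\[
\E e^{-\frac\tau2\ba^*T\ba}\le\det(1+T)^{-\tau/2}e^{o(d)}.
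\]
\end{lemma}

\begin{proof}
Put $\varphi_j(y)=\E e^{\ii\tau\Re(\bar ya_j)}$. By (A1) and (A2), $\varphi_j(y)=1-\frac\tau2|y|^2+o(|y|^2)$ as $y\to0$, uniformly in $j$ and $n$. Fix $\theta\in(0,1)$, and choose $\eta>0$ such that $|\varphi_j(y)|\le e^{-\tau\theta|y|^2/2}$ when $\sqrt\theta|y|\le\eta$. For other $y$ use $|\varphi_j|\le1$.

Let $Y$ have covariance $T$. The weight $e^{-\tau\theta|Y|^2/2}$ has mean $\det(1+\theta T)^{-\tau/2}$. Under the weighted law, $\sqrt\theta\,Y$ is a Gaussian vector $Z$ of covariance $\theta T(1+\theta T)^{-1}$. Hence
\[
\E e^{-\frac\tau2\ba^*T\ba}=\E\prod_j\varphi_j(Y_j)
\le\det(1+\theta T)^{-\tau/2}\,\E\exp\Big(\frac\tau2\sum_j|Z_j|^2\one(|Z_j|>\eta)\Big).
\]
The covariance of $Z$ has norm at most $\sigma^2$ for a constant $\sigma<1$. Choose $\lambda\in(1,1/\sigma)$ and put $\eta'=(1-1/\lambda)\eta$. Since $r\le\lambda(r-\eta')$ for $r\ge\eta$, the last sum is at most $f^2$, where
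\[
f=\lambda\Big(\sum_j(|Z_j|-\eta')_+^2\Big)^{1/2}.
\]
This is a $\lambda\sigma$-Lipschitz function of a standard Gaussian vector, and
\[
\E f^2\le(\lambda/\eta')^2\sum_j\E|Z_j|^4\le C\sum_jT_{jj}^2=o(d).
\]
By Lemma \ref{conc}(i), $\E e^{\tau f^2/2}=e^{o(d)}$. Finally, $\log\det(1+T)-\log\det(1+\theta T)\le(1-\theta)\tr T$, and we let $\theta\to1$.
\end{proof}

The next lemma shows that $\ba$ can imitate a Gaussian vector of covariance $\Sigma$ at no more than the Gaussian cost. We add a predictable drift, in analogy with the variational method of Bou\'e and Dupuis \cite{BD}.

\begin{lemma}\label{low}
Suppose $\Sigma>0$ and $\|\Sigma\|+\|\Sigma^{-1}\|=O(1)$. Suppose that the numbers $t_j=|\Sigma_{jj}-1|+|(\Sigma^{-1})_{jj}-1|$ satisfy $\sum t_j=O(d)$ and $\sum t_j^2=o(d)$. Let $B$ be a complex matrix with $\|B\|=O(1)$ and $\|B\|_F^2+\sum_j|B_{jj}|=O(d)$. Then for every $\ep>0$,
\[
\P\big(|\ba^*B\ba-\tr B\Sigma|\le\ep d\big)\ge\exp\Big(-\frac\tau2\tr(\Sigma-1-\log\Sigma)-o(d)\Big).
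\]
\end{lemma}

\begin{proof}
Write $\Sigma=FF^*$ with $F=D+N$, where $D$ is diagonal with entries $D_j>0$ and $N$ is strictly lower triangular. Put $\nu_j=\sum_l|N_{jl}|^2$. We have $\Sigma_{jj}=D_j^2+\nu_j$ and $D_j^2\ge1/(\Sigma^{-1})_{jj}\ge2-(\Sigma^{-1})_{jj}$. Therefore $\nu_j\le t_j$ and $|D_j-1|\le t_j$. Moreover,
\begin{equation}\label{ent}
\tr(\Sigma-1-\log\Sigma)=\sum_j\nu_j+\sum_j(D_j^2-1-\log D_j^2)\ge\sum_j\nu_j .
\end{equation}

Let $K\to\infty$ so slowly that $K^8(1+\sum t_j^2)=o(d)$. Let $\hat a_j$ be $a_j\one(|a_j|\le K)$ minus its mean. We define a law $\Q$ for $\ba$, and variables $\xi_j$, recursively. Given $a_l,\xi_l$ for $l<j$, put
\[
y_j=\sum_{l<j}N_{jl}\xi_l,\qquad b_j=y_j\one(|y_j|\le K^{-2}).
\]
Give $a_j$ the conditional density $1+\tau\Re(\bar b_j\hat a_j)$ with respect to its original law. This density is within $4/K$ of $1$. Let $m_j$ be the conditional mean of $a_j$, and put $\xi_j=a_j-m_j$.

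By (A1), $\tau\E a_j\Re(\bar ba_j)=b$ for $b\in\K$. Hence $|m_j-b_j|\le2\sqrt{\ell(K)}\,|b_j|$. Under $\Q$, the $\xi_j$ are martingale differences with conditional variances $1+O(1/K)$, and
\[
\E_\Q|\xi_j|^2\one(|\xi_j|>K)\le8\ell(K/2)
\]
for large $n$. Since $(1+x)\log(1+x)=x+\frac12x^2+O(|x|^3)$, the chain rule for relative entropy gives
\begin{equation}\label{ent2}
H(\Q\,|\,\P)=\Big(\frac\tau2+o(1)\Big)\sum_j\E_\Q|b_j|^2\le\frac\tau2\sum_j\nu_j+o(d).
\end{equation}

Next we show that the cutoff in $b_j$ has little effect. Truncating at $K$ and recentring conditionally, write $\xi=\xi'+\xi''$, where both are martingale difference sequences, $|\xi_j'|\le2K$ and $\E_\Q|\xi_j''|^2\le8\ell(K/2)$. Put $y'=N\xi'$ and $y''=N\xi''$. Then
\[
|y_j-b_j|^2\le4|y_j''|^2+16K^4|y_j'|^4,
\]
and Azuma's inequality gives $\E_\Q|y_j'|^4\le CK^4\nu_j^2$. So $\E_\Q|y-b|^2=o(d)$. It follows that
\[
\ba=F\xi+e,\qquad e=(1-D)\xi+(m-b)+(b-y),\qquad \E_\Q|e|^2=o(d).
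\]
As $\E_\Q(|BF\xi|^2+|B^*F\xi|^2)=O(d)$, the Cauchy--Schwarz inequality yields $\E_\Q|\ba^*B\ba-\xi^*B'\xi|=o(d)$, where $B'=F^*BF$.

We have $\|B'\|_F^2=O(d)$ and $\|F-1\|_F^2=O(d)$. Thus $B'-B=(F-1)^*BF+B(F-1)$ has trace norm $O(d)$, and $\sum|B'_{jj}|=O(d)$. Lemma \ref{lln} now gives $\E_\Q|\xi^*B'\xi-\tr B\Sigma|=o(d)$. So the event $\mathcal A$ in the statement has $\Q(\mathcal A)\to1$. The lemma follows from \eqref{ent}, \eqref{ent2} and the entropy inequality $-\Q(\mathcal A)\log\P(\mathcal A)\le H(\Q\,|\,\P)+\log2$.
\end{proof}

For sub-Gaussian variables we can also bound indefinite forms, provided that they are small on sparse vectors.

\begin{lemma}\label{subg}
Let the $a_j$ be uniformly sub-Gaussian. Suppose $1+T>0$, $\|T\|+\|(1+T)^{-1}\|=O(1)$, $\tr|T|^{3/2}=O(d)$, and
\begin{equation}\label{sparse}
\max_{|S|\le Rd}\|(T^2)_{SS}\|\to0\quad\text{for every fixed }R .
\end{equation}
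Put $\Lambda_T=\frac\tau2(\log\det(1+T)-\ba^*T\ba)$. Then $\P(\Lambda_T\ge rd)\le e^{-rd+o(d)}$ for every $r>0$.
\end{lemma}

\begin{proof}
Let $T_0=T\one(|T|\le\delta)$. Then $\Lambda_T=\Lambda_{T-T_0}+\Lambda_{T_0}$ and $\Lambda_{T_0}\le\frac\tau2(\tr T_0-\ba^*T_0\ba)$. Also $\|T_0\|\le\delta$ and $\|T_0\|_F^2\le C\delta^{1/2}d$. Given $\ep>0$, Lemma \ref{conc}(ii) shows that $\P(\Lambda_{T_0}>\ep d)\le2e^{-rd}$ if $\delta$ is small. It therefore suffices to treat $T-T_0$. So we may assume that $|T|\le T^2/\delta$ for a fixed $\delta$. Then $\tr|T|=O(d)$, and \eqref{sparse} holds with $|T|$ in place of $T^2$. In particular $\sum_j(|T|_{jj})^2=o(d)$.

Write $T=T_+-T_-$ for the decomposition into positive and negative parts. Let $X,Y$ be independent Gaussian vectors with covariances $T_-,T_+$. By Lemma \ref{conc}(ii), for $R_1$ large the event $\mathcal A=\{\ba^*T_-\ba\le R_1d\}$ fails with probability at most $e^{-rd}$. The weight $e^{\tau\Re X^*\ba}$ shifts the mean of $X$ to $T_-\ba$. By \eqref{HS} and Markov's inequality, there is thus a constant $R_2$ such that on $\mathcal A$,
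\[
e^{\frac\tau2\ba^*T_-\ba}\le2\,\E_X\big[e^{\tau\Re X^*\ba};|X|^2\le R_2d\big].
\]
Multiply by the positive quantity $e^{-\frac\tau2\ba^*T_+\ba}$, integrate the right side over all $\ba$, and use \eqref{HS} again. This gives
\begin{equation}\label{FL}
\E\big[e^{-\frac\tau2\ba^*T\ba};\mathcal A\big]\le2\,\E\Big[\prod_j|\psi_j(X_j,Y_j)|;|X|^2\le R_2d\Big],
\end{equation}
where $\psi_j(x,y)=\E e^{\tau\Re(\bar xa_j)+\ii\tau\Re(\bar ya_j)}$. We have $|\psi_j(x,y)|\le e^{C|x|^2}$. Together with Taylor's formula this implies
\[
\log|\psi_j(x,y)|\le\frac\tau2(|x|^2-|y|^2)+C\min(\rho^3,\rho^2),\qquad \rho^2=|x|^2+|y|^2 .
\]

For $R_3$ large, the region $|Y|^2>R_3d$ contributes at most $Ce^{CR_2d-cR_3d}$ to \eqref{FL}. This is negligible compared with $\det(1+T)^{-\tau/2}=e^{O(d)}$. The weight $e^{\frac\tau2(|X|^2-|Y|^2)}$ has mean $\det(1+T)^{-\tau/2}$. Under the weighted law, with expectation $\E'$, the vectors $X,Y$ are independent and Gaussian with covariances at most $C|T|$. With $\rho_j^2=|X_j|^2+|Y_j|^2$ and $R=R_2+R_3$, we obtain
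\[
\E[e^{\Lambda_T};\mathcal A]\le1+2\,\E'\Big[e^{C\sum_j\min(\rho_j^3,\rho_j^2)};\sum_j\rho_j^2\le Rd\Big].
\]
Fix $\eta>0$. On the last event, the sum in the exponent is at most $\eta Rd+f^2$, where
\[
f=\max_{|S|\le Rd/\eta^2}\Big(\sum_{j\in S}\rho_j^2\Big)^{1/2}.
\]
By \eqref{sparse}, $f$ is an $o(1)$-Lipschitz function of a standard Gaussian vector. Also $\E'f^2\le(Rd/\eta^2)^{1/2}(\sum_j\E'\rho_j^4)^{1/2}=o(d)$. Lemma \ref{conc}(i) gives $\E'e^{Cf^2}=e^{o(d)}$. Letting $\eta\to0$ we get $\E[e^{\Lambda_T};\mathcal A]\le e^{o(d)}$, and Markov's inequality completes the proof.
\end{proof}

\section{The proofs of the theorems}

For $S\subset\{1,\dots,n\}$, let $W^S$ be $W$ with the rows and columns in $S$ deleted. Let $G^S(z)$ be its resolvent, padded with zeros when necessary, and put $m^S=n^{-1}\tr G^S$. Let $\ba_i=(x_{ji})_{j\ne i}$. Schur's formula reads
\begin{equation}\label{schur}
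\zeta_i=z+Q-n^{-1/2}x_{ii},\qquad Q=n^{-1}\ba_i^*G^{\{i\}}(z)\ba_i .
\end{equation}
We first show that atypical minors are negligible at speed $nv$. We then condition on the minor and apply Section 2 to $\ba_i$.

\subsection{Two preliminary lemmas}
Put
\[
R_L(z)=\frac1n\sum_j|\beta_j(z)|\one(|\beta_j(z)|>L).
\]

\begin{lemma}\label{local}
Assume {\rm(A1)--(A3)}. Let $U\subset(-2,2)$ be compact and $M>0$. There is $L$ such that for every $\ep>0$ one can find $N$ with the following property. If $u\in U$, $N/n\le v\le1$ and $z=u+\ii v$, then with probability at least $1-e^{-Mnv}$,
\[
|s_n(z)-s(z)|\le\ep,\qquad R_L(z)\le\ep,\qquad \sup_{y\ge v}|s_n(u+\ii y)|\le4 .
\]
\end{lemma}

Bounding $\beta_j$ through a positive quadratic form goes back to \cite{ESY} and the earlier work of the same authors, and the descent in $v$ by monotonicity is used in \cite{CMS}. The small probability comes from deleting a multiple of $nv$ rows one after another.

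\begin{proof}
Choose $c_0\in(0,1/4]$ with $\Im(z+s(z))\ge4c_0$ for $u\in U$ and $0<v\le1$. We may assume that $9\ep\le c_0^2$. Let $\Omega(v)$ be the event that
\[
|s_n(u+\ii y)|\le4\quad\text{and}\quad y+\Im s_n(u+\ii y)\ge c_0\qquad\text{for all }y\ge v .
\]
It always holds if $v\ge1/2$. Throughout, $nv$ is sufficiently large.

\emph{Step 1: large values of $\beta_j$.} Let $L_0\ge4/c_0$ be a large constant and $L_0\le t<1/v$. Put $y=vt/L_0\in[v,c_0/4]$ and $T=y\,\Im G^{\{j\}}(u+\ii y)$, so that $0\le T\le1$. On $\Omega(v)$, Lemma \ref{res}(i) gives $\tr T\ge c_0ny/2$. If $|\beta_j(z)|>t$, then $|\beta_j(u+\ii y)|>L_0$ by Lemma \ref{res}(ii), and hence $\ba_j^*T\ba_j<ny/L_0$ by \eqref{schur}. Applying Lemma \ref{ball} conditionally on $T$, we get
\[
\P(|\beta_j(z)|>t,\ \Omega(v))\le Ce^{-c_1nvt}.
\]
For $t\ge1/v$ the event is empty. Take $L=\max(L_0,2M/c_1)$. Integration in $t$ and Markov's inequality give
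\begin{equation}\label{step1}
\P(R_L(z)>\ep,\ \Omega(v))\le e^{-Mnv}.
\end{equation}

\emph{Step 2: the self-consistent equation.} For $j\notin S$ put $S'=S\cup\{j\}$. Call the pair $(S,j)$ \emph{bad} if
\[
\Im(z+m^{S'})\ge\frac{c_0}2,\qquad \frac1n\sum_l|G^{S'}_{ll}|\le L+2,\qquad
\Big|G^S_{jj}+\frac1{z+m^{S'}}\Big|>\ep .
\]
This event is determined by $W^S$, and its first two conditions by $W^{S'}$. The second condition implies $\|G^{S'}/n\|_F^2\le(L+2)/(nv)$. Schur's formula, (A3) and Lemma \ref{lln} with $K=(nv)^{1/4}$ therefore give
\[
\P\big((S,j)\text{ is bad}\mid W^{S'}\big)\le\rho,
\]
where $\rho\to0$ as $nv\to\infty$, uniformly in $S,j,u$. Call a sequence of distinct indices $j_1,\dots,j_k$ bad if every pair $(\{j_1,\dots,j_{r-1}\},j_r)$ is bad. By successive conditioning, the expected number of bad sequences is at most $(\rho n)^k$.

Put $b=-1/(z+s_n(z))$ and
\[
\mathcal E=\Omega(v)\cap\{R_L(z)\le\ep\}\cap\{|s_n(z)-b|>5\ep\}.
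\]
On $\mathcal E$ we have $|b|\le L$, so
\[
5\ep<\frac1n\sum_j|\beta_j-b|\le4\ep+\frac{2L}n\,\#\{j:|\beta_j-b|>3\ep\}.
\]
Thus at least $\ep n/(2L)$ indices satisfy $|\beta_j-b|>3\ep$.

Let $k=\lfloor\eta nv\rfloor$ and consider any $S$ with $|S|<k$. By Lemma \ref{res}(i), at most $2\eta n/\ep$ indices satisfy $|G^S_{jj}-\beta_j|>\ep$. The same lemma gives, on $\mathcal E$,
\[
|m^{S'}-s_n|\le2\eta,\qquad \frac1n\sum_l|G^{S'}_{ll}|\le L+\ep+2\eta .
\]
Choose $\eta=\eta(\ep,L,c_0)$ small. Then $\Im(z+m^{S'})\ge c_0/2$ and $|b+1/(z+m^{S'})|\le\ep$, and at least $\ep n/(4L)$ indices $j\notin S$ make $(S,j)$ bad. This holds for every such $S$, so on $\mathcal E$ there are at least $(\ep n/(4L))^k$ bad sequences. Consequently
\begin{equation}\label{step2}
\P(\mathcal E)\le(4L\rho/\ep)^k\le e^{-Mnv}.
\end{equation}

\emph{Step 3: descent.} We have
\[
s_n-b=\frac{(s_n-s)(s_n-1/s)}{z+s_n},\qquad \Im(s_n-1/s)\ge\Im(z+s)\ge4c_0 .
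\]
So on $\Omega(v)$, outside the events in \eqref{step1} and \eqref{step2}, we have $|s_n(z)-s(z)|\le9\ep/c_0\le c_0$. By Lemma \ref{res}(ii), $\Omega(v/2)$ then holds. Apply this successively at the heights $2^rv\le1$, starting from the one in $(1/2,1]$. The total exceptional probability is at most $2\sum_{r\ge0}e^{-2^rMnv}\le4e^{-Mnv}$. Renaming $\ep$ and $M$ proves the lemma.
\end{proof}

\begin{lemma}\label{rip}
Assume in addition that the entries are sub-Gaussian. There is $C=C(U)$ such that for every $v_0\in(0,1]$ one can find $\delta>0$ with the following property. For large $n$ and each $u\in U$ and $i$, with probability at least $1-e^{-\delta n}$,
\[
\|G^{\{i\}}(u+\ii v_0)_{SS}\|\le C\qquad\text{for all $S\not\ni i$ with }|S|\le\delta n .
\]
\end{lemma}

\begin{proof}
Put $S'=S\cup\{i\}$ and $B=v_0\Im G^{S'}(u+\ii v_0)$, so that $0\le B\le1$. By Lemmas \ref{local} and \ref{res}(i), if $\delta$ is small then, outside an event of probability $e^{-nv_0}$, we have $\tr B\ge c_2nv_0$ for all these $S$. Here $c_2$ depends only on $U$. Let $X=(x_{lj})_{l\notin S',\,j\in S}$, which is independent of $B$. Schur's formula gives
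\[
\Im\big(-(G^{\{i\}}_{SS})^{-1}\big)\ge X^*BX/(nv_0).
\]
For a fixed unit vector $b$, the coordinates of $Xb$ are independent, centred, uniformly sub-Gaussian and of variance one. By Lemma \ref{conc}(ii), $|b^*X^*BXb-\tr B|\le\frac14\tr B$ outside an event of conditional probability $2e^{-c\tr B}$. If this holds on a $1/4$-net of the sphere, which needs at most $9^{2|S|}$ points, then $X^*BX\ge\frac12\tr B$ and so $\|G^{\{i\}}_{SS}\|\le2/c_2$. The number of pairs $(S,b)$ is at most $e^{C\delta\log(1/\delta)n}$. A union bound finishes the proof when $\delta$ is small.
\end{proof}

\subsection{The proof of Theorem \ref{th1}}
Write $d=nv$, $\ba=\ba_i$, $H=W^{\{i\}}$ and $G=(H-z)^{-1}$. Fix $h\in\C$ with $q:=1+\Im h>0$. Put $z'=z+vh$, so that $\Im z'=qv$, and let $G'=(H-z')^{-1}$.

Fix a large $M$. There is an event $\mathcal G$ determined by $H$, with $\P(\mathcal G^c)\le e^{-Md}$ for large $n$, on which the following hold with nonrandom error terms:
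\begin{gather}
n^{-1}\tr(H-w)^{-1}=s(u)+o(1)\quad\text{uniformly for }w\in[z,z'],\label{g1}\\
\sum_jg_j=O(d),\quad\sum_jg_j^2=o(d),\quad\text{where }g_j=v(|G_{jj}|+|G'_{jj}|),\label{g2}\\
\tr|vG|^{3/2}=O(d).\label{g3}
\end{gather}
These follow from Lemmas \ref{local} and \ref{res}(i) by letting $\ep\to0$ slowly. For \eqref{g1}, the segment $[z,z']$ has fixed hyperbolic length, so by the Schwarz--Pick lemma a bounded number of points suffices for each accuracy. For \eqref{g2}, use
\[
\sum_jv|\beta_j|\le d(L+R_L),\qquad \sum_jv^2|\beta_j|^2\le d(vL^2+R_L),
\]
and the same bounds at $z'$. For \eqref{g3}, the last bound of Lemma \ref{local} shows that at most $Cny$ eigenvalues lie within distance $y\ge v$ of $\Re z$; now sum over dyadic $y$. The lemmas of Section 2 hold for every admissible sequence of matrices, so they apply uniformly over $H\in\mathcal G$.

Define
\[
\Sigma=|H-z|^2|H-z'|^{-2},\qquad T=\Sigma^{-1}-1 .
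\]
These are real functions of $H$. Since $(H-z')G=1-vhG$ and $(H-z)G'=1+vhG'$, both $\Sigma$ and $\Sigma^{-1}$ have bounded norm. Using $vG^*G=\Im G$, and likewise for $G'$, we find
\begin{equation}\label{T}
T=-2v\Re(hG)+v|h|^2\Im G,\qquad \Sigma-1=2v\Re(hG')+\frac{v|h|^2}q\Im G' .
\end{equation}
On $\mathcal G$, \eqref{g1} gives
\begin{equation}\label{det}
\log\det(1+T)=-2\Re\int_z^{z'}\tr(H-w)^{-1}dw=\big(-2\Re(hs(u))+o(1)\big)d .
\end{equation}

\emph{The upper bound.} Let $0<y<\kappa$, and take $h=\ii t$ with $t=\kappa/y-1>0$. Then $T=(2t+t^2)v\Im G\ge0$ satisfies the hypotheses of Lemma \ref{up} by \eqref{g2}, and $\log\det(1+T)=(2t\kappa+o(1))d$. If $\Im\zeta_i\le y$, then $\ba^*T\ba\le(2t+t^2)yd$ by \eqref{schur}. Markov's inequality gives
\begin{align*}
\P(\Im\zeta_i\le y)&\le e^{-Md}+\exp\Big(\frac\tau2\big((2t+t^2)y-2t\kappa\big)d+o(d)\Big)\\
&=e^{-Md}+\exp\Big(-\frac{\tau(\kappa-y)^2}{2y}d+o(d)\Big).
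\end{align*}
Here $M$ is arbitrary, and $J$ is a continuous nonincreasing function of $\Im w$. Taking $y=\sup_A\Im w$ proves the upper bound in \eqref{main}, which is trivial if this supremum is at least $\kappa$.

\emph{The lower bound.} Fix $w\in\C^+$ and take
\begin{equation}\label{hw}
h=h(w):=\frac{\overline{w-\omega}}{\Im w},\qquad\text{so that }q=\frac\kappa{\Im w}>0 .
\end{equation}
By \eqref{g1}, \eqref{T} and \eqref{det},
\[
\frac\tau2\tr(\Sigma-1-\log\Sigma)=\Big(\frac{\tau|h|^2\kappa}{2q}+o(1)\Big)d=(I(w)+o(1))d .
\]
Also $G\Sigma=(H-\bar z)|H-z'|^{-2}=G'+(\bar h/q)\Im G'$, so
\[
n^{-1}\tr G\Sigma=s(u)+\bar h\kappa/q+o(1)=w-u+o(1).
\]
By \eqref{g2} and \eqref{T}, Lemma \ref{low} applies with $B=vG$. For every $\ep>0$ it gives
\begin{equation}\label{lowQ}
\P(|z+Q-w|<\ep)\ge e^{-(I(w)+o(1))d}.
\end{equation}
The variable $x_{ii}$ is independent of $Q$ and satisfies (A3). So \eqref{lowQ} also holds with $\zeta_i$ in place of $z+Q$, which is the lower bound in \eqref{main}.

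The last assertion of the theorem follows because $I=J$ on the segment $\{u/2+\ii y:0<y\le\kappa\}$. \qed

\subsection{The proofs of Theorem \ref{th2} and Corollary \ref{cor}}
\emph{Part} (a). Let $h$ be arbitrary with $\Im h>-1$. By \eqref{T}, $|T|\le Cv|G|$, and these matrices commute. Hence, for $v\le v_0$,
\[
T^2\le Cv\Im G\le Cv_0\Im(H-\Re z-\ii v_0)^{-1}.
\]
We have $d=o(n)$. Using Lemma \ref{rip} with $v_0\to0$ slowly, we may therefore assume that \eqref{sparse} also holds on $\mathcal G$. By \eqref{g3}, Lemma \ref{subg} applies. From \eqref{T} and \eqref{det},
\[
\Lambda_T=\big(\Phi_h(z+Q)+o(1)\big)d,\qquad
\Phi_h(w):=\frac\tau2\Big(2\Re\big(h(w-\omega)\big)-|h|^2\Im w\Big).
\]
Since $\P(|x_{ii}|>\ep\sqrt n)\le Ce^{-c\ep^2n}$, we conclude that
\begin{equation}\label{half}
\P(\Phi_h(\zeta_i)\ge r)\le e^{-rd+o(d)}\qquad\text{for every }r>0 .
\end{equation}

The function $\Phi_h$ is affine, and $I(w)-\Phi_h(w)=\frac\tau2|h-h(w)|^2\Im w$ on $\C^+$. The set $\{I\le r\}$ is a closed disc in $\C^+$, and its tangent at a boundary point $w$ is therefore $\{\Phi_{h(w)}=r\}$. If $r'>r$, some polygon circumscribed about this disc lies inside $\{I<r'\}$. Thus $\{I\ge r'\}$ is covered by finitely many of the half-planes in \eqref{half}. Letting $r\uparrow r'$ gives $\P(I(\zeta_i)\ge r')\le e^{-r'd+o(d)}$, which proves (a).

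\emph{Part} (b). We use one or two entries of size $\sqrt n$, the mechanism familiar from \cite{BC}. Their cost is $n^{-O(1)}=e^{-o(d)}$.

If $\Im w\le\kappa$, apply \eqref{lowQ} at $w'=u/2+\ii\Im w$, where $I(w')=J(w)$. Independently, require $n^{-1/2}x_{ii}$ to be close to the real number $w'-w$. Then $\zeta_i$ is close to $w$.

If $\Im w>\kappa$, fix $j\ne i$ and let $\ba'$ be $\ba$ with $x_{ji}$ replaced by zero. Lemmas \ref{local}, \ref{res}(i) and \ref{lln}, together with Schur's formula, show that $n^{-1}\ba'^*G\ba'$ and $G_{jj}$ tend to $s(u)$ in probability. The variables $n^{-1/2}(G\ba')_j$ and $n^{-1/2}(\ba'^*G)_j$ tend to zero in probability, since their conditional second moments are at most $\Im G_{jj}/d$. These four quantities are jointly independent of $(x_{ji},x_{ii})$. Require $|x_{ji}|^2/n$ to be close to $\Im w/\kappa-1$. With conditional probability tending to one, $Q$ is then close to $s(u)\Im w/\kappa$, whose imaginary part is $\Im w$. A suitable interval for $n^{-1/2}x_{ii}$ corrects the real part.

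In both cases every neighbourhood of $w$ has probability at least $e^{-(J(w)+o(1))d}$. This proves (b).

\emph{The corollary.} Take $A=\{w\in\C^+:|w|<1/t\}$. Clearly $\inf_AJ=J_t$. For $w=re^{\ii\phi}$,
\[
\frac2\tau I(w)=\frac{r+1/r-u\cos\phi}{\sin\phi}-2\kappa .
\]
The minimum over $\phi$ is $\sqrt{(r+1/r)^2-u^2}-2\kappa$, so $\inf_AI=I_t$. For the last assertion, $z+Q\to\omega$ in probability by Lemma \ref{lln}. So if $n^{-1/2}x_{ii}$ is close to $u/2$, then $|\beta_i|$ is close to $1/\kappa>t$ with conditional probability tending to one. \qed

\subsection{The proof of Theorem \ref{th3}}
Put $A=2+D+\ep/8$ and $v=\gamma\log n/n$, with $\gamma>0$ small and fixed. Take a $\gamma v$-net of $U$ with $O(n)$ points. Suppose that \eqref{deloc} fails at coordinate $i$, and let $u$ be a point of the net within $\gamma v$ of $\lambda$. The spectral theorem gives $\Im\beta_i(u+\ii v)\ge|\mathbf u(i)|^2/((1+\gamma^2)v)$. Hence, for large $n$,
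\[
\Im\zeta_i\le|\beta_i|^{-1}\le y:=\frac{\gamma(1+2\gamma^2)\tau\kappa(u)^2}{2A}.
\]
Theorem \ref{th1} allows arbitrary sequences $z$ and $i$, so by compactness it applies uniformly in $u\in U$ and $i$. The last event therefore has probability at most
\[
n^{-A(1-y/\kappa)^2/(1+2\gamma^2)+o(1)}.
\]
For small $\gamma$ and large $n$ this is at most $n^{-2-D-\ep/16}$. A union bound over $u$ and $i$ proves \eqref{deloc}.

For the converse, fix $u\ne0$ in the interior of $U$. Let $W$ be a GOE or GUE matrix plus an independent diagonal matrix. Its diagonal entries $\delta_i$ are independent, equal to $\pm u/2$ with probability $1/\log n$ each, and zero otherwise. Then (A1)--(A3) hold. Put $S=\{i:\delta_i=u/2\}$ and $m=|S|$, and fix a small $\ep>0$. All the statements below hold with probability tending to one. In particular $m\sim n/\log n$.

Take $z=u+\ii v$ with $v=1/\log n$. In \eqref{schur}, $z+Q$ is independent of $\delta_i$ and tends to $\omega$ in probability. So $\beta_i=\ii/\kappa+o(1)$ for all but $o(m)$ indices $i\in S$. Choose an orthonormal eigenbasis of $W$, with eigenvalues $\lambda_k$, and let $w_k\in\K^S$ be the restrictions of its vectors to $S$. With $p_k=v/|\lambda_k-z|^2$,
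\[
\sum_kp_k|w_k|^2=\sum_{i\in S}\Im\beta_i\ge(1-o(1))\frac m\kappa,\qquad \sum_kp_k=(\kappa+o(1))n .
\]
The indices with $|\lambda_k-u|>v^{1/4}$ contribute at most $mv^{1/2}$ to the first sum, and each term of that sum is at most $1/v$. Hence at least $\ep mv/2=n^{1-o(1)}$ indices $k$ satisfy
\[
|\lambda_k-u|\le v^{1/4},\qquad |w_k|^2\ge(1-\ep)\frac m{n\kappa^2}.
\]
For these indices put $e_k=w_k/|w_k|$. The sum of $w_kw_k^*$ over all $k$ is the identity, so each $e_k$ satisfies $|e_k^*e_l|>\ep$ for only $O(\log n)$ indices $l$. A greedy choice leaves $n^{1-o(1)}$ indices with $|e_k^*e_l|\le\ep$ for $k\ne l$.

Given $(\delta_i)$, the law of $W$ is unchanged by conjugation with an independent Haar orthogonal or unitary matrix $O$ acting on $\K^S$. This replaces $w_k$ by $Ow_k$. Generate the first $r=\lfloor\ep m\rfloor$ columns of $O^*$ by the Gram--Schmidt process from standard Gaussian vectors $g_j$:
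\[
o_j=\frac{g_j-\Pi_{j-1}g_j}{|g_j-\Pi_{j-1}g_j|},
\]
where $\Pi_j$ is the projection onto the span of $g_1,\dots,g_j$. The $n^{2-o(1)}$ Gaussian variables $\Re g_j^*e_k$ have variance $1/\tau$ and correlations at most $\ep$. Slepian's comparison with equicorrelated variables gives
\[
\max_{j,k}\Re g_j^*e_k\ge(1-\ep)\sqrt{(4/\tau)\log n}.
\]
Standard $\chi^2$ bounds give $|g_j|^2\le(1+\ep)m$ and $|\Pi_re_k|^2\le2\ep$ for all $j,k$. Given $g_1,\dots,g_{j-1}$, the variable $g_j^*\Pi_{j-1}e_k$ is Gaussian with variance $|\Pi_{j-1}e_k|^2$. So all these variables are at most $C\sqrt{\ep\log n}$ in modulus. Therefore
\[
\max_{j,k}|o_j^*w_k|^2\ge(1-C\sqrt\ep)\,\frac{4\log n}{\tau m}\cdot\frac m{n\kappa^2}
=(1-C\sqrt\ep)\,\frac{16}{\tau(4-u^2)}\,\frac{\log n}n .
\]
The corresponding eigenvalues tend to $u$, and $\ep$ is arbitrary. \qed

\section{Basic lemmas}

The following facts are standard. We include short proofs of the forms that we use.

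\begin{lemma}\label{res}
{\rm(i)} $\sum_j|G^S_{jj}(z)-\beta_j(z)|\le2|S|/v$.

{\rm(ii)} If $f$ is the Stieltjes transform of a finite positive measure, then $v|f(u+\ii v)|$ is nondecreasing in $v$, and $v^{-1}\Im f(u+\ii v)$ is nonincreasing.
\end{lemma}

\begin{proof}
By block inversion, $(W-z)^{-1}-G^S$ has rank at most $|S|$. Its norm is at most $2/v$, so its trace norm is at most $2|S|/v$. Part (ii) follows from $|f'|\le\Im f/v$.
\end{proof}

\begin{lemma}\label{lln}
Let $\xi=(\xi_j)$ be a martingale difference sequence whose conditional variances lie in $[1-\theta,1+\theta]$, where $\theta\le1$. Suppose $\E|\xi_j|^2\one(|\xi_j|>K)\le\ell$ for all $j$, where $K\ge1$. Then for every nonrandom matrix $B$,
\[
\E|\xi^*B\xi-\tr B|\le CK\|B\|_F+(\theta+2\ell)\sum_j|B_{jj}| .
\]
\end{lemma}

\begin{proof}
The sums below and above the diagonal are martingales, each with second moment at most $4\|B\|_F^2$. The sum $\sum B_{jj}|\xi_j|^2\one(|\xi_j|\le K)$, conditionally centred, is a martingale with second moment at most $2K^2\|B\|_F^2$. The remainder has $L^1$ norm at most $(\theta+2\ell)\sum|B_{jj}|$.
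\end{proof}

\begin{lemma}[compare {\cite[Lemma B.2]{LPZ}}]\label{ball}
Let $\ba$ be as in Section 2 and let $0\le T\le1$ be nonrandom. Then $\P(\ba^*T\ba\le\frac1{16}\tr T)\le Ce^{-c\tr T}$, where $C,c$ depend only on the function $\ell$.
\end{lemma}

\begin{proof}
Choose $K$ so that each event $|a_j|\le K$ has probability at least $1/2$ and the conditional variance of $a_j$ on it is at least $1/2$. Let $S=\{j:|a_j|\le K\}$. By Chernoff's bound, $\sum_{j\in S}T_{jj}\ge\frac14\tr T$ outside an event of probability $e^{-c\tr T}$. Condition on such an $S$ and on $(a_j)_{j\notin S}$. Then $f=|T^{1/2}\ba|$ is a convex $1$-Lipschitz function of independent variables bounded by $K$, and $\E f^2\ge\frac18\tr T$. By Talagrand's inequality \cite[Chapter 4]{Led}, $f$ deviates from its median by more than $x$ with probability at most $4e^{-x^2/(16K^2)}$. The median is thus at least $(\tr T/8)^{1/2}-CK$, and the claim follows.
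\end{proof}

\begin{lemma}\label{conc}
{\rm(i)} If $f\ge0$ is a $\sigma$-Lipschitz function of a standard Gaussian vector in $\K^p$ and $\sigma<1$, then $\log\E e^{\tau f^2/2}\le C_\sigma(1+\E f^2)$.

{\rm(ii) (Hanson--Wright inequality \cite{RV})} If $\ba$ has independent, centred, uniformly sub-Gaussian coordinates of variance one, then for every nonrandom $B$ and $x>0$,
\[
\P(|\ba^*B\ba-\tr B|>x)\le2\exp\big(-c\min(x^2/\|B\|_F^2,\ x/\|B\|)\big).
\]
\end{lemma}

\begin{proof}
For (i), combine Gaussian concentration \cite{Led}, in the form $\P(f>\E f+x)\le e^{-\tau x^2/(2\sigma^2)}$, with
\[
f^2\le(1+\gamma)(f-\E f)_+^2+(1+1/\gamma)\E f^2,
\]
where $\gamma>0$ and $(1+\gamma)\sigma^2<1$. The proof of (ii) in \cite{RV} also covers complex coordinates with dependent real and imaginary parts. Indeed, the diagonal terms are independent, and after the decoupling step the off-diagonal sum splits into four bilinear forms, each in independent real variables.
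\end{proof}

\end{document}
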